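# On the Excess Power of the Polyanskiy–Poor–Verdú Bound and the Least Error Probability at Capacity in AWGN

Claude

*Autonomous unpublished manuscript*

**Abstract**—We ask how close to the Shannon limit a code of given block-length and error probability can operate when its rate is left free. We study the excess power of the Polyanskiy–Poor–Verdú (PPV) converse, with the capacity-achieving auxiliary distribution, on the SNR range where it allows at least two codewords. This excess power decreases with the SNR at every block-length if and only if the error probability is at most $2Q(\sqrt{\pi e/2})\approx 0.0388$. For such error probabilities, and under a maximal power constraint, the gap formula $\frac12\log_2(1+\mathrm{SNR}/G)$ is therefore a non-asymptotic converse, with $G$ given by one central chi-squared quantile. Under the same power constraint, we also prove that the least error probability of a code with rate at or above capacity, over all block-lengths and SNRs, is exactly $Q(\sqrt3)\approx0.0416$.

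**Index Terms**—AWGN channel, converse, excess power, finite block-length regime, SNR gap.

## I. Introduction

The converse of Polyanskiy, Poor, and Verdú [1, Th. 41] is a standard benchmark for short codes on the additive white Gaussian noise (AWGN) channel. Erseghe [2] gave a stable method for evaluating it. He also plotted its *excess power*, the ratio between the signal to noise ratio (SNR) that the bound requires and the SNR that capacity requires at the same rate, and observed that it saturates at high SNR.

This suggests a question. Is the saturation level a floor for the excess power at every SNR? If it is, one number per block-length and error probability bounds the distance of every code from the Shannon limit. A more basic question is whether that distance is always positive. Short codes can exceed capacity when errors are frequent enough, and one would like to know exactly how frequent.

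Earlier work treats these matters asymptotically or one parameter choice at a time. The gap formula and the normalized SNR are familiar design tools [4]. The sphere bound limits the gap for lattices and infinite constellations [5], [6], which model infinite SNR. Expansions of the optimal rate are known for large block-length at fixed SNR [1], [8], [9], and spherical codes have been studied at high SNR and fixed block-length [10]. At a given point one may evaluate Shannon's bound [7], or use saddle point methods [2], [11], in some cases with explicit error terms [12]. The closest structural result is due to Vazquez-Vilar [3]. He differentiated the PPV bound in the codeword energy, at fixed auxiliary distribution, and deduced that it holds under a maximal power constraint. To our knowledge, none of these works settles either question.

In this paper we answer both, with exact thresholds. The starting point is a cancellation that occurs when the codeword energy and the auxiliary variance vary together. It leads to a convexity property of the bound, valid for block-lengths $n\ge2$ and error probabilities up to $Q(\sqrt3)$ wherever two codewords are allowed. Convexity reduces the problem to a single SNR value for each such block-length.

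Section II fixes the notation. Section III gives the results on the shape of the bound, and Section IV applies them to codes. The proofs are in the Appendix.

## II. The Converse Bound

### A. Notation for the AWGN scenario

The noise has unit variance per real dimension. A *code* consists of $M\ge2$ equally likely codewords in $\mathbb R^n$, each of energy at most $n\Omega$, together with a decoder. Its rate is $R=\frac1n\log_2M$ and its average error probability is $P_e$. Capacity is $C=\frac12\log_2(1+\Omega)$. The standard Gaussian density and tail are $\varphi$ and $Q$. We write
$$
\mu=\frac n2,\qquad \mu_0=\mu-\frac12,\qquad \sigma=\frac1\Omega,\qquad w=\frac1{1+\Omega},\qquad p=1-w .
$$

### B. The bound and its excess power

Let $\mathbf Z$ be standard Gaussian in $\mathbb R^n$. For $\|\mathbf c\|^2=2u$ define
$$
F(u,v)=\mathrm P\big[\|\mathbf Z+\mathbf c\|^2\le2v\big],\qquad f=\partial F/\partial v .
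$$
With the capacity-achieving auxiliary distribution, the missed detection and false alarm probabilities of the PPV test are [2, Th. 1]
$$
P_{\rm MD}=1-F(X,Y),\qquad P_{\rm FA}=F(x,y), \tag{1}
$$
where $Y$ is the threshold and
$$
X=\mu\sigma,\qquad x=\mu+X,\qquad y=wY .
$$
Note that $xy=XY$.

Given $0<P_e<\frac12$, choose $Y$ so that $P_{\rm MD}=P_e$, and call $\beta$ the resulting $P_{\rm FA}$. Every code with error probability at most $P_e$ satisfies
$$
R\le\overline R=-\tfrac1n\log_2\beta . \tag{2}
$$
This is [1, Th. 41] for equal-energy codewords and [3, Th. 3] for the maximal power constraint used here.

We regard the following as functions of $\Omega$ at fixed $n$ and $P_e$:
$$
S=2^{2\overline R}=\beta^{-1/\mu},\qquad \Delta=\frac{\Omega}{S-1}.
$$
The function $\Delta$ is the excess power of [2], on a linear scale.

Finally, define $Y_0$ by $\mathrm P[\|\mathbf Z\|^2>2Y_0]=P_e$, and let
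$$
G=G(n,P_e)=\frac{Y_0}{e\,\Gamma(\mu+1)^{1/\mu}} . \tag{3}
$$
This is the volume-to-noise ratio of the sphere bound [6].

## III. The Shape of the Bound

### A. Exact slope

Four arguments in (1) depend on the SNR, but their contributions to the derivative collapse to one term.

**Theorem 1.** For $n\ge1$ and $0<P_e<\frac12$,
$$
\frac{d\beta}{d\Omega}=-\frac{y\,f(x,y)}{1+\Omega},
\qquad\text{that is,}\qquad
\frac{d\overline R}{dC}=\frac\kappa\mu,\quad \kappa=\frac{y\,f(x,y)}{\beta}. \tag{4}
$$
Moreover, $S=(1+\Omega)/G+O(1/\Omega)$ as $\Omega\to\infty$. □

Thus $G$ is the exact saturation level of $\Delta$. (The expression for this level in [2] involves a first-order truncation of the steepest descent map.) Since (4) gives $\Omega S'=S\kappa/x$, we also obtain the criterion
$$
\Delta'<0\iff \Omega S'-S+1>0\iff \kappa>x\,(1-\beta^{1/\mu}). \tag{5}
$$

As $\Omega\to0$ the two hypotheses of the test merge, so $\beta\to1-P_e$. By Theorem 1, $\beta$ then decreases strictly to $0$. Hence there is a unique $\Omega_2$ at which $\beta=\frac12$. We call $[\Omega_2,\infty)$ the *coding range*. Below it, (2) allows fewer than two codewords and $\Delta$ has no operational meaning.

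### B. Convexity

For capacity, $2^{2C}$ is linear in the SNR. Its finite block-length counterpart turns out to be convex.

**Theorem 2.** Let $n\ge2$ and $P_e\le Q(\sqrt3)$. Then $G>1$, the function $S$ is convex on the coding range, and on that range
$$
\frac12\log_2\frac{1+\Omega}{G}\le\overline R<C . \tag{6}
$$
□

### C. Monotonicity of the excess power

Let
$$
P^\star=2Q\big(\sqrt{\pi e/2}\big)=0.03879\ldots,
$$
which is the solution of $G(1,P^\star)=1$. It is smaller than $Q(\sqrt3)=0.04163\ldots$

**Theorem 3.** For $0<P_e<\frac12$ the following are equivalent.

a) $P_e\le P^\star$.

b) For every $n\ge1$, $\Delta$ is strictly decreasing on the coding range.

c) For every $n\ge1$, $\overline R<\frac12\log_2(1+\Omega/G)$ on the coding range.

d) For every $n\ge1$, $\overline R<C$ on the coding range. □

## IV. Application Examples

### A. The gap formula as a converse

By (2), every code with $P_e<\frac12$ lies in the coding range. Theorem 3 therefore has an immediate consequence.

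**Corollary 4.** Under the maximal power constraint, every code with $M\ge2$ and $P_e\le P^\star$ satisfies
$$
R<\frac12\log_2\Big(1+\frac{\Omega}{G(n,P_e)}\Big). \tag{7}
$$
□

Inequality (7) is a relaxation of (2), and by Theorem 1 no larger constant than $G$ can be deduced from (2).

The constant is also tight for actual codes, to leading order in decibels, as $n\to\infty$. With $a=Q^{-1}(P_e)$, the central limit theorem gives $\ln G\sim a\sqrt{2/n}$. At fixed $\Omega$, the codes of [1, Th. 54] have $\ln[\Omega/(2^{2R}-1)]\sim a\sqrt{2/n}\,\sqrt{1+2/\Omega}$, and $\Omega$ may be taken as large as desired.

### B. Evaluation from one central quantile

For $n\ge2$ and $P_e\le P^\star$, Theorems 2 and 3 give, on the coding range,
$$
\frac12\log_2\frac{1+\Omega}{G}\;\le\;\overline R\;<\;\frac12\log_2\frac{G+\Omega}{G}.
$$
Take $n=100$ and $P_e=10^{-3}$. The tabulated quantile $2Y_0=149.449$ gives $G\approx1.4109$. Every such code, whatever its rate, is thus more than $1.49$ dB from the Shannon limit. At an SNR of $20$ dB we get $3.0807<\overline R<3.0838$, whereas the normal approximation used in [2] gives $3.047$.

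### C. Codes at or above capacity

The normalized SNR of a code [4] is $\delta=\Omega/(2^{2R}-1)$, so that $R\ge C$ means $\delta\le1$. By Theorem 3, the PPV bound alone cannot exclude such codes once $P_e>P^\star$. The true trade-off is the following.

**Theorem 5.** Under the maximal power constraint, every code with $M\ge2$ and $R\ge C$ satisfies
$$
P_e\ge Q\big(\sqrt{3\delta}\big)\ge Q(\sqrt3). \tag{8}
$$
Uncoded antipodal signaling ($n=1$, $M=2$) attains the first bound for every $\delta\in(0,1]$. Consequently, for $0<\epsilon<\frac12$, the infimum of $\delta$ over all codes of all block-lengths with $P_e\le\epsilon$ is
$$
\min\big\{1,\;Q^{-1}(\epsilon)^2/3\big\}.
$$
□

The form of the power constraint matters here. If both power and error probability are averaged over the codebook, long codes exceed capacity at any fixed $P_e>0$ [13, §4.3.3].

## V. Conclusions

For error probabilities up to $P^\star$, the high-SNR excess power of the PPV bound is a floor on the whole coding range, at every block-length, and $P^\star$ is the exact threshold for this property. Under a maximal power constraint, Shannon's formula is a strict upper bound on the rate of all codes with error probability below $Q(\sqrt3)$, and this threshold is exact too. We have not determined the largest error probability for which (7) holds for actual codes, as opposed to the bound $\overline R$.

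## Appendix

### A. Bessel ratios

Let $B_\mu(z)=\sum_{j\ge0}z^j/(j!\,\Gamma(\mu+j))$ and $g_\mu=B_\mu/B_{\mu+1}$. The series gives $B_\mu'=B_{\mu+1}$ and
$$
g_\mu=\mu+z/g_{\mu+1}. \tag{9}
$$
Put $f_j=e^{-u-v}v^{\mu+j-1}B_{\mu+j}(uv)$. Writing $F$ as a Poisson mixture of gamma distributions gives the standard relations
$$
f=f_0,\qquad F=\sum_{j\ge1}f_j,\qquad \frac{\partial F}{\partial u}=-f_1,\qquad \frac{f_{j+1}}{f_j}=\frac v{g_{\mu+j}(uv)}\le\frac v{\mu+j}. \tag{10}
$$
We abbreviate
$$
g=g_\mu,\qquad k=g-\mu,\qquad D=\mu+2k,\qquad \rho=\frac{zg'}{g},\qquad \theta=-\frac{zg''}{g'} .
$$
The next estimates are in the tradition of Amos [14] and of the Riccati method of Segura [15].

**Lemma 6.** For $\mu\ge\frac12$ and $z>0$,
$$
z=g(k+\rho),\qquad \frac z{g\rho}=D+1-\theta, \tag{11}
$$
$$
\frac{D^2-\mu^2}{2D(D+2)}\le\theta\le\frac12,\qquad \frac kD\le\rho\le\frac k{\mu_0+2k}\le\frac12 . \tag{12}
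$$
□

*Proof.* By (9), $zg'=z-gk$. This is the first identity. Differentiating it shows that $\nu:=1/g'$ equals $D+1-\theta$, which is the second. It follows that
$$
\rho=\frac k{D-\theta},\qquad z\theta'=\frac{2gk}{\nu-1}-\nu\theta,\qquad\text{where } 4gk=D^2-\mu^2 .
$$

The product formula for Bessel functions reads $B_{\mu+1}(z)=B_{\mu+1}(0)\prod_j(1+z/\zeta_j)$ with all $\zeta_j>0$. Hence $k=\sum_j z/(z+\zeta_j)$, and $g'=\sum_j\zeta_j/(z+\zeta_j)^2$ is decreasing and log-convex. So $\theta\ge0$ and $\theta/z$ is non-increasing, that is, $z\theta'\le\theta$. This gives
$$
\theta\ge\frac{2gk}{\nu^2-1}\ge\frac{2gk}{D(D+2)} .
$$

Now let $\mu>\frac12$. At a point where $\theta=\frac12$ we would have $z\theta'=(\frac14-\mu^2)/(2D-1)<0$. Since $\theta(0)=0$, the value $\frac12$ is never reached. The case $\mu=\frac12$ follows by continuity. The bounds on $\rho$ follow from $0\le\theta\le\frac12$. ∎

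### B. Level curves

Fix $a\in\mathbb R$ and let $v(u)$ solve $1-F(u,v)=Q(a)$. Evaluate $g,k,\rho,\theta$ at $z=uv$, and put $V=v-u-\mu$ and $\lambda=1+u/g$. From (10) and (11),
$$
\frac{dv}{du}=\frac vg,\qquad \frac{d\ln z}{du}=\frac\lambda u,\qquad \lambda(v-g)=V+\rho, \tag{13}
$$
and therefore
$$
\frac{dV}{du}=\frac{V+\rho}{g+u},\qquad \frac{d\ln(vf)}{du}=\frac\mu g-1+\frac z{g^2}=\frac\rho g . \tag{14}
$$

The ball defining $F$ lies in a half-space of Gaussian measure $1-Q(\sqrt{2v}-\sqrt{2u})$. Its Gaussian perimeter is $\sqrt{2v}\,f$. By the Gaussian isoperimetric inequality [16], a set of measure $1-Q(a)$ has perimeter at least $\varphi(a)$. Thus
$$
\sqrt{2v}\ge\sqrt{2u}+a,\qquad \sqrt{2v}\,f\ge\varphi(a). \tag{15}
$$

**Lemma 7.** Let $n\ge2$.

i) If $a\ge0$, then $v=\mu_0(1+s)+u(1+s)^2$ for some $s\ge0$, and
$$
\frac{2\mu_0s^2}{2+s}+2us^2\ge a^2 . \tag{16}
$$

ii) If $a=0$ and $u>0$, then
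$$
u+\mu_0\le v\le u+\mu_0+\frac\mu{4u},\qquad vf\ge\frac{u+\mu_0}{\sqrt{2\pi(2u+\mu_0)}} . \tag{17}
$$
□

For $u=0$, part i) is a chi-squared bound of the type given by Wallace [17].

*Proof.* As $u\to\infty$, the definition of $F$ gives $V=a\sqrt{2u}+o(\sqrt u)$. Also $g\le\mu+\sqrt z$ by (11), so $1/(g+u)\ge1/(2u)-O(u^{-3/2})$. Consequently, a function $W$ that satisfies $W'\ge W/(g+u)$ and is positive at one point grows at least like $\sqrt u$.

Let $a=0$, so that $V=o(\sqrt u)$. By (14) and $\rho\le\frac12$, the function $W=-V-\frac12$ satisfies this differential inequality. It is therefore never positive, and $v\ge u+\mu_0$.

Next, $u(u+\mu_0)\le z\le(k+\frac12)(k+\frac12+\mu_0)$. So $k\ge u-\frac12$, $D\ge2u$, and $\rho\ge k/D\ge\frac12-\frac\mu{4u}$. The same argument now applies to $W=V+\frac12-\frac\mu{4u}$ and gives the upper bound on $v$.

From $gk\le z\le v(v-\mu_0)$ we get $k\le v-\mu_0$, hence $\rho\le(v-\mu_0)/(2v-\mu_0)$. By (13) and (14), $d\ln f/d\ln v=\rho-1$ along the curve. Thus $f\sqrt{2v-\mu_0}$ is non-increasing. By (15) its limit is at least $1/\sqrt{2\pi}$. Since $v/\sqrt{2v-\mu_0}$ increases for $v\ge\mu_0$, part ii) follows.

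For $a\ge0$ the value $v$ is at least the median, so $v\ge u+\mu_0$ and $t:=1+s\ge1$. Define
$$
I=\max_{r>0}\big[v(1-1/r)-\mu_0\ln r-u(r-1)\big]=\mu_0(s-\ln t)+us^2,
$$
where the maximum is at $r=t$. With $h=v/g$, we have $dI/du=s\,(h/t-1)$ along the curve. By (11), $v=(\mu-\rho)h+uh^2\ge\mu_0h+uh^2$, so $h\le t$. Hence $I$ is non-increasing. Its limit is $a^2/2$, because $s\sqrt{2u}\to a$. The inequality $s-\ln(1+s)\le s^2/(2+s)$ now gives (16). ∎

### C. Proof of Theorem 1

Since $xy=XY$, the same value of $g$ occurs at both points. With $P_{\rm MD}$ fixed, (13) gives $d\ln Y=dX/g$, so $d\ln y=dx/g-w\,d\Omega$. By (10),
$$
d\beta=yf(x,y)\,(d\ln y-dx/g)=-w\,yf(x,y)\,d\Omega ,
$$
which is (4).

At $(x,y)$, (9) gives $yf=\mu f_1+xf_2$. Hence
$$
\frac\kappa\mu-1=\frac1\beta\Big(\sigma f_2-\sum_{j\ge3}f_j\Big). \tag{18}
$$
As $\Omega\to\infty$ we have $x\to\mu$ and $y\sim wY_0$. By (10), $\beta\sim e^{-\mu}y^\mu/\Gamma(\mu+1)$, so $S/(1+\Omega)\to1/G$. Also (18) is $O(\Omega^{-2})$. Integrating (4) from $\Omega$ to $\infty$ gives $\ln[GS/(1+\Omega)]=O(\Omega^{-2})$. ∎

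### D. The two ends of the coding range

**Lemma 8.** Let $n\ge2$ and $P_e\le Q(\sqrt3)$.

i) $Y_0>\mu+2$ and $G>1$.

ii) $\Omega_2>\frac54$ if $n=2$, and $\Omega_2>2/(n-\frac12)$ if $n\ge3$.

iii) If $n\ge4$ and $P_e\le P^\star$, then $\Omega_2>3.03/(n+1)$. □

*Proof.* Let $a=Q^{-1}(P_e)\ge\sqrt3$.

i) For $n=2$, $Y_0=-\ln P_e>3$ and $G=Y_0/e$. For $n\ge3$, (16) at $u=0$ shows that $W=Y_0-\mu_0\ge0$ satisfies $W^2-\frac32W-3\mu_0\ge0$. At $W=\frac12+\sqrt{3\mu}$ this quadratic equals $1-\frac12\sqrt{3\mu}<0$. Hence $Y_0>\mu+\sqrt{3\mu}>\mu+2$. By Stirling's bound and Bernoulli's inequality,
$$
(e/\mu)^\mu\,\Gamma(\mu+1)\le e\sqrt\mu\le e^{\sqrt\mu}\le(1+\sqrt3)^{\sqrt\mu}\le\big(1+\sqrt{3/\mu}\big)^\mu ,
$$
so $G>1$.

ii) For $n=2,3$ it suffices to exhibit, at the stated SNR, a threshold with $P_{\rm MD}>Q(\sqrt3)$ and $P_{\rm FA}>\frac12$. With $r=\sqrt{2v}$ and $c=\sqrt{2u}$,
$$
1-F(u,v)=\begin{cases}
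e^{-u-v}\displaystyle\sum_{j\ge0}\frac{u^j}{j!}\sum_{i=0}^j\frac{v^i}{i!}, & n=2,\\[3mm]
Q(r-c)+Q(r+c)+\dfrac{\varphi(r-c)-\varphi(r+c)}c, & n=3 .
\end{cases}
$$
These formulas give the following values.

| $n$ | $\Omega$ | $(X,Y)$ | $(x,y)$ | $P_{\rm MD}$ | $P_{\rm FA}$ |
|---|---|---|---|---|---|
| 2 | 5/4 | (4/5, 21/4) | (9/5, 7/3) | $>0.0419$ | $>0.501$ |
| 3 | 4/5 | (15/8, 8) | (27/8, 40/9) | $>0.043$ | $>0.506$ |

Let $n\ge4$ and work at $\Omega=\Omega_2$, where $y$ is a median. Write $Y=\mu_0t+Xt^2$ with $t=1+s$. Then $y=\mu_0(wt)+x(wt)^2$, and (17) gives $wt\le1+\mu/(8x^2)$. Equivalently, $s\le\Omega(1+\frac p{4n})$. By (16),
$$
a^2\le\Psi(\Omega_2),\qquad \Psi(\Omega)=\Big(1+\frac p{4n}\Big)^2\Big(n\Omega+\frac{(n-1)\Omega^2}{2+\Omega}\Big).
$$
The function $\Psi$ is increasing. At $\Omega=2/(n-\frac12)\le\frac47$ it is at most $(\frac{45}{44})^2(\frac{16}7+\frac49)<3$. This proves ii).

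iii) Here $a^2\ge Q^{-1}(P^\star)^2>3.114$. At $\Omega=3.03/(n+1)\le0.606$, the second factor of $\Psi$ equals
$$
3.03+\frac{\Omega(1.03-3\Omega)}{2+\Omega}\le3.03+0.515\,\Omega-1.34\,\Omega^2\le3.08 .
$$
The first factor is at most $(1+\Omega^2/12)^2\le1+0.17\,\Omega^2$. Hence $\Psi\le3.03+0.515\,\Omega-0.81\,\Omega^2<3.112<a^2$. ∎

### E. Proof of Theorem 2

We follow the level curve $Y(X)$ for $0\le X\le X_2=\mu/\Omega_2$, with $V=Y-X-\mu$ and $\lambda=1+X/g$.

*Step 1: a lower bound on the threshold.* We claim that
$$
V\ge2+c_n\sigma,\qquad\text{where } c_2=\tfrac32\ \text{ and }\ c_n=2\ \text{ for } n\ge3 . \tag{19}
$$
By Lemma 8, $V(0)>2$, and by (14) $V$ increases. Thus $z\ge X(\mu+X+2)$. Since $\mu\ge1$, we have $g\le2(\mu_0+2k)$, and Lemma 6 gives $z\le k(\mu+k+2)$. Therefore
$$
k\ge X . \tag{20}
$$
By (13),
$$
\frac{d}{dX}\ln\frac Yg=\frac1g-\frac{\rho\lambda}X . \tag{21}
$$
This is non-positive, because $\rho(g+X)\ge k(g+X)/(g+k)\ge X$. So $V$ is concave in $X$, and (19) needs checking only at $X_2$.

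At that point (17) gives $Y\ge(1+\Omega_2)(x+\mu_0)$, that is, $V\ge(1+\Omega_2)(n-\frac12)$. We apply Lemma 8 ii). For $n\ge3$ the right side exceeds $2+2/\Omega_2$. For $n=2$ it exceeds $\frac{27}8$, while $2+\frac32\sigma<\frac{16}5$. This proves (19).

*Step 2: the function $H=\ln[w^{-\mu}yf(x,y)]$ is concave in $w$.* We have
$$
H=\ln[Yf(X,Y)]+(1-w)Y-\mu,\qquad w=\frac Xx,\qquad \frac{dX}{dw}=\frac{x^2}\mu .
$$
By (13) and (14),
$$
L:=\frac{dH}{dw}=\frac{x^2}\mu\,\frac\rho g+x\,\frac Yg-Y .
$$
Put $\omega=1-\theta-\rho$ and $\eta=1-\theta-2\rho$. Then $d\ln(\rho/g)/d\ln z=\eta$. Using (13), (21), and then (11),
$$
\frac{gX}{x\rho}\,\frac{dL}{dX}
=2\sigma+(1+\sigma)\lambda\eta+\frac z{g\rho}-\lambda Y
=2\sigma+(1+\sigma)\lambda\eta+\omega-(Y-g).
$$
By the last identity in (13), $dL/dX\le0$ is equivalent to
$$
V\ge\lambda(\omega+2\sigma)+(1+\sigma)\lambda^2\eta-\rho . \tag{22}
$$

The lower bounds in (12) increase with $k$. From (20) and $\mu\ge1$ we obtain
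$$
\rho\ge\frac\sigma{1+2\sigma},\qquad \theta\ge\frac{2\sigma(1+\sigma)}{(1+2\sigma)(3+2\sigma)},\qquad \lambda\le\lambda_0=\frac{1+2\sigma}{1+\sigma},
$$
and hence
$$
\omega\le\omega_0=\frac{3(1+\sigma)}{(1+2\sigma)(3+2\sigma)},\qquad \eta\le\eta_0=\frac{3-2\sigma^2}{(1+2\sigma)(3+2\sigma)} .
$$
The expression $\lambda(\omega_0+2\sigma)+(1+\sigma)\lambda^2\eta_0$ increases in $\lambda$ on $[0,\lambda_0]$, since there $2(1+\sigma)\lambda\eta_0\ge-4\sigma^2/(3+2\sigma)\ge-2\sigma$. Evaluating it at $\lambda_0$ shows that the right side of (22) is at most
$$
2+\sigma\Big[2-\frac1{1+2\sigma}-\frac1{(1+\sigma)(3+2\sigma)}\Big].
$$
The bracket is always below $2$. It is below $\frac32$ for $\sigma\le\frac45$, which covers the coding range when $n=2$. So (19) implies (22).

*Step 3: convexity of $S$.* By (4), $-\beta'=\psi^{-\mu-1}$, where
$$
\psi(\Omega)=(1+\Omega)\exp\Big(-\frac{H(1/(1+\Omega))}{\mu+1}\Big).
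$$
This is the perspective of the convex function $e^{-H/(\mu+1)}$, so it is convex. We conclude by a one-dimensional argument of Borell–Brascamp–Lieb type [18]. Since $\psi'$ is non-decreasing,
$$
\psi'(\Omega)\,\beta(\Omega)\le\int_\Omega^\infty\psi'\,\psi^{-\mu-1}\le\frac{\psi(\Omega)^{-\mu}}\mu .
$$
This says $\beta\beta''\le(1+1/\mu)\beta'^2$, which is $S''\ge0$.

Finally, $S-(1+\Omega)/G$ is convex and tends to $0$, so it is non-negative and non-increasing. Non-negativity is the left inequality in (6). For the right one, Lemma 8 gives $G>1$ and $S(\Omega_2)=2^{2/n}\le1+2/n<1+\Omega_2$. Therefore $S(\Omega)\le S(\Omega_2)+(\Omega-\Omega_2)/G<1+\Omega$. ∎

### F. Proof of Theorem 3

Suppose $P_e>P^\star$ and take $n=1$, so that $G<1$. By Theorem 1, $S>1+\Omega/G>1+\Omega$ for large $\Omega$. Thus c) and d) fail. So does b), because $\Delta$ is then below its limit $G$.

Suppose $P_e\le P^\star$. Then $G\ge1$ for every $n$, so b) implies c), and c) implies d). It remains to verify (5) on the coding range.

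*The case $n\ge2$.* By Theorem 2, $\Omega S'-S+1$ is non-decreasing, so it suffices to consider $\Omega_2$. There $\kappa=2yf$ and $x=n/(2p)$. By (17), condition (5) holds if
$$
\Xi(p):=\frac{p\,[n+(n-1)p]^2}{n+(n-1)p/2}\;>\;K_n:=\frac{\pi n^2}2\big(1-2^{-2/n}\big)^2 .
$$
The function $\Xi$ is increasing, and Lemma 8 bounds $p$ from below. For $n\le4$ we obtain the following.

| $n$ | lower bound on $p$ | $\Xi$ at that bound | $K_n$ |
|---|---|---|---|
| 2 | 5/9 | $>1.592$ | $<1.571$ |
| 3 | 4/9 | $>1.951$ | $<1.936$ |
| 4 | 3/8 | $>2.158$ | $<2.157$ |

For $n\ge5$ we have $p>3.03/(n+4.03)$. We use $\Xi(p)\ge np+\frac32(n-1)p^2$, the inequality $1-e^{-r}\le r/(1+r/2)$ for $r\ge0$, and $2\pi\ln^22<3.03$. These give
$$
\Xi>3.03\,\frac{n^2+8.575\,n-4.545}{(n+4.03)^2},\qquad K_n<3.03\,\frac{n^2}{(n+0.69)^2}.
$$
After clearing denominators, the first fraction minus the second is at least $1.895n^3-8.5n^2-2.2n-2.2$. This is positive for $n\ge5$.

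*The case $n=1$.* We first show that
$$
\kappa>\tfrac12\qquad\text{for } P_e=P^\star \text{ and } 0<\sigma\le\tfrac13 . \tag{23}
$$
Here $Y_0=\pi e/4=2.1349\ldots$ and $z=\sigma Y/2\ge1.06\,\sigma$. By (9),
$$
g\ge\frac12+\frac z{3/2+2z/5}\ge\frac12+\frac{5\sigma}8 .
$$
Integrating $d\ln Y/d\sigma=1/(2g)$ gives
$$
\tau:=\frac y\sigma\le Y_0\,\frac{(1+5\sigma/4)^{4/5}}{1+\sigma}.
$$
The right side decreases in $\sigma$. Hence $\tau\le2.135$ throughout, and $\tau\le2.12$ for $\sigma\ge0.3$.

In particular $z=\tau\sigma(1+\sigma)/2<0.48$. So (9) gives $g_{7/2}\le3.61$ and $g_{5/2}\ge2.5+z/3.61$. By (10),
$$
\frac{\sum_{j\ge3}f_j}{\sigma f_2}\le\Theta(\tau,\sigma):=\frac{\tau}{2.5+\tau\sigma(1+\sigma)/7.22}\Big(1+\frac{\tau\sigma/3.5}{1-\tau\sigma/4.5}\Big).
$$
The function $\Theta$ increases in $\tau$. For $\tau\le2.135$ and $\sigma\le\frac13$ it also increases in $\sigma$. Indeed, the logarithmic derivative of the last factor exceeds $0.2\tau$, and that of the first denominator is below $0.1\tau$. Now
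$$
\Theta(2.135,\,0.3)<0.991,\qquad \Theta(2.12,\,\tfrac13)<0.9991 .
$$
Together with (18), this proves (23).

Let $\beta^\star$ denote $\beta$ at $P_e=P^\star$. By (4) and (23), $S/(1+\Omega)$ increases strictly on $[3,\infty)$ to its limit $1/G=1$. Thus $(\beta^\star)^2>w$ there, and in particular $\beta^\star(3)>\frac12$.

Now take any $P_e\le P^\star$ and any $\Omega$ in its coding range. Then $\beta^\star(\Omega)\le\beta\le\frac12$, so $\beta=\beta^\star(\Omega^\star)$ for some $\Omega^\star\in(3,\Omega]$. Mark the quantities at $(P^\star,\Omega^\star)$ with a star. The points $(x,y)$ and $(x^\star,y^\star)$ lie on the level curve $F=\beta$, with $x\le x^\star<\frac23$. Between them, (14) and (12) give
$$
\frac{d}{du}\ln\frac{vf}u=\frac\rho g-\frac1u\le1-\frac32<0 .
$$
Therefore
$$
\frac\kappa x\ge\frac{\kappa^\star}{x^\star}>\frac1{2x^\star}=1-w^\star>1-\beta^2 ,
$$
which is (5). ∎

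### G. Proof of Theorem 5

Let $\Omega_c=M^{2/n}-1$, so that the code has SNR $\Omega=\delta\,\Omega_c$ with $\delta\le1$.

*The case $n=1$.* The $M-1$ gaps $d_i$ between consecutive codewords sum to at most $2\sqrt\Omega$. Maximum likelihood decoding has error probability $\frac2M\sum_iQ(d_i/2)$. Since $Q$ is convex and decreasing on $[0,\infty)$,
$$
P_e\ge\frac{2(M-1)}M\,Q\Big(\sqrt{\delta\,\frac{M+1}{M-1}}\Big)\ge Q\big(\sqrt{3\delta}\big).
$$
Equality holds for the code $\{\pm\sqrt\Omega\}$.

*The case $n\ge2$ with $n\Omega_c\le3$.* Any two codewords are at distance at most $2\sqrt{n\Omega}$, so their conditional error probabilities sum to at least $2Q(\sqrt{n\Omega})$. Averaging over pairs gives $P_e\ge Q(\sqrt{n\Omega})\ge Q(\sqrt{3\delta})$.

*The case $n\ge2$ with $n\Omega_c>3$.* Let the SNR vary, fix $P_{\rm FA}=1/M$ in (1), and write $P_{\rm MD}=Q(a(\Omega))$. In this form the converse [3, Th. 3] reads $P_e\ge Q(a(\Omega))$. We have $a(\Omega_c)<\sqrt3$, since otherwise $\overline R=C$ at a point covered by Theorem 2.

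The computation in Appendix C, with the two probabilities exchanged, gives $dP_{\rm MD}/d\Omega=-wYf(X,Y)$. By (15),
$$
a'=\frac{Yf(X,Y)}{(1+\Omega)\varphi(a)}\ge\frac{\sqrt{2Y}}{2(1+\Omega)}\ge\frac{a+\sqrt{n/\Omega}}{2(1+\Omega)} .
$$
Hence $b=a/\sqrt{n\Omega}$ satisfies $b'\ge(1-b)/(2\Omega(1+\Omega))$. This means that $(1-b)\sqrt p$ is non-increasing in $\Omega$. Since $b(\Omega_c)<\sqrt{3/(n\Omega_c)}<1$ and $p$ increases, we get $b(\Omega)\le b(\Omega_c)$ for $\Omega\le\Omega_c$. Thus $a(\delta\Omega_c)<\sqrt{3\delta}$, which proves (8).

By (8), a code with $P_e\le\epsilon$ has either $\delta>1$ or $\delta\ge Q^{-1}(\epsilon)^2/3$. Capacity-achieving codes approach $\delta=1$, and antipodal signaling attains $\delta=Q^{-1}(\epsilon)^2/3$. This gives the stated infimum. ∎
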